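# A Short Proof of the (2/3 − ε)-Approximation for Semi-Streaming Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feigenbaum, Kannan, McGregor, Suri and Zhang showed that a (2/3 − ε)-approximate maximum matching in an unweighted bipartite graph on n vertices can be found in O(log(1/ε)/ε) passes over its edges, using O(n log n) bits of space. We give a short proof of this theorem, using a variant of a two-pass greedy procedure of Feldman and Szarf. One explicit fractional vertex cover shows that each application of the procedure at least halves the amount by which a matching falls short of 2/3 of the optimum. The resulting algorithm is deterministic, makes 2⌈log₂(1/ε)⌉ passes, takes constant time per edge, and does not compute a bipartition. With 3⌈log₂(1/ε)⌉ passes, the argument extends to all unweighted graphs.

## 1 Introduction

A semi-streaming algorithm reads the edges of a graph sequentially, with enough memory for the vertices but not for the edges. Matching has been a central problem in this model since Feigenbaum et al. [5] formalized it. One greedy pass gives a 1/2-approximation, and Assadi, Jiang and Xiang [2] recently showed that this ratio is optimal for one pass. The main result of [5], its Theorem 1, reaches 2/3 − ε on unweighted bipartite graphs in O(log(1/ε)/ε) passes and O(n log n) bits. The algorithm takes constant time per edge, except in a first pass that finds the bipartition with a disjoint-set structure. Its analysis relates the size of a matching to its number of length-3 augmenting paths, compares maximal and maximum families of such paths, and bounds the loss from stopping an inner loop early.

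Several other proofs are known. Kale and Tirodkar [7] use 2/(3ε) passes on triangle-free graphs and 4/(3ε) passes on general graphs. They also count length-3 augmenting paths, with a charging scheme and degree bounds that vary from pass to pass. The simplest earlier route that we know is the auction algorithm of Assadi, Liu and Tarjan [3], recently simplified by Konrad, Naidu, Walton and Wang [8]. It gives a (1 − ε)-approximation on bipartite graphs in O(1/ε²) passes. It maintains prices on one side of the bipartition, and both analyses have two parts: certain states of the auction certify a large matching, and a count of price increases over the whole run shows that such a state occurs. Terao [10] and Chen [4] obtain O(1/ε²) passes for general graphs. Assadi [1] gives a simple multiplicative-weights algorithm, but its number of passes grows with n.

The closest work to ours is that of Feldman and Szarf [6]. Their first pass greedily builds components with at most three vertices, and their second greedily joins components at vertices whose removal costs no matching edge. Starting from the empty subgraph, they obtain a 7/13-approximation on general graphs, by combining inequalities among five classes of optimal edges. Our Algorithm 1 and its treatment of triangles in Section 3.2 are adapted from their Algorithm 1, and our count of the output edges follows their Lemma 3.11. The idea of attaching free vertices to matched edges, and the use of a linear recurrence converging to 2/3, already appear in [5]. Pettie and Sanders [9] use such convergence for sequential weighted matching.

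Our contribution is to restart the two-pass procedure from the current matching and to analyze it with the vertex weights 0, 1/4, 3/4 and 1. These weights show that, on a bipartite graph, it turns any matching M into a matching M′ with

$$|M'|\ \ge\ \tfrac12|M|+\tfrac13\,\mathrm{Opt}.$$

Iterating this inequality gives every guarantee of [5, Theorem 1], with a different algorithm and only O(log(1/ε)) passes. The proof needs no facts about augmenting paths and no bipartition. Unlike the auction proofs, it needs no invariant across rounds and no separate progress argument: only the matching survives a round, and the bound on Opt is itself the bound on progress. The gain is in simplicity. The algorithms of [3, 4, 8, 10], run at a fixed accuracy, reach 2/3 in a constant number of passes, and we claim no asymptotic improvement over them.

## 2 Preliminaries

Throughout, G = (V, E) is a simple unweighted graph on a known set of n vertices, and Opt is the size of a maximum matching of G. A vertex is *free* with respect to a matching if no edge of the matching contains it. A matching is a *c-approximation* if it has at least c · Opt edges.

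**Definition 1.** A *pass* presents every edge of G once, in arbitrary order. A *semi-streaming algorithm* has access to E only through passes and uses O(n · polylog n) bits of space.

Operations on words of O(log n) bits take constant time.

**Definition 2.** A *fractional vertex cover* is an assignment of weights y(v) ≥ 0 to the vertices such that y(u) + y(v) ≥ 1 for every edge (u, v).

Summing this condition over the disjoint edges of a maximum matching gives the standard bound

$$\mathrm{Opt}\ \le\ \sum_{v\in V}y(v). \tag{1}$$

## 3 Graph Matching

### 3.1 Unweighted Bipartite Matching

We first describe a subroutine that enlarges a matching. It rests on the observation that a path with two edges can give up either of its ends and still contain an edge.

**Algorithm 1 (Improve a Matching).** The input is a matching M of G. Partition V into *pieces*: each edge of M is a *pair*, and each free vertex is a *single*. Initially no piece is marked and A = ∅.

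1. In one pass, whenever an edge joins a single to a vertex of a pair, merge these two pieces into a *triple*, the path formed by this edge and the edge of the pair. After the pass, call a vertex *spare* if it is a single or an end of a triple.
2. In a second pass, whenever an edge joins spare vertices of two different unmarked pieces, add it to A and mark both pieces.
3. Return the set M′ consisting of A and, from each pair and each triple, one edge that shares no vertex with A.

The main algorithm repeats this subroutine.

**Algorithm 2 (Approximate Matching).** The input is a parameter 0 < ε < 1/3. Start with M = ∅. For k = ⌈log₂(1/ε)⌉ rounds, replace M by the output of Algorithm 1. Return M.

**Lemma 1.** *If G is bipartite, or more generally triangle-free, then for any matching M, Algorithm 1 returns a matching M′ with |M′| ≥ |M|/2 + Opt/3.*

*Proof.* Exactly 2|A| pieces are marked, each a single or a triple. The edges of A touch each marked piece once, at a spare vertex, and touch no other piece. So each of the |M| pairs and triples retains an edge for step 3, and M′ is a matching of size |M| + |A|.

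Give weight y(v) = 1 to every vertex of a marked piece, and weight the unmarked pieces as follows:

$$
\underset{\text{single}}{\overset{0}{\bullet}}
\qquad\qquad
\underset{\text{pair}}{\overset{3/4}{\bullet}\;\text{——}\;\overset{3/4}{\bullet}}
\qquad\qquad
\underset{\text{triple}}{\overset{1/4}{\bullet}\;\text{——}\;\overset{1}{\bullet}\;\text{——}\;\overset{1/4}{\bullet}}
$$

We claim that y is a fractional vertex cover. An edge whose endpoint weights sum to less than 1 would be of one of two kinds.

- *The weights are 0 and 3/4.* Then the edge joined a single to a pair throughout the first pass, so step 1 would have merged them.
- *Both weights are at most 1/4.* Then both endpoints are spare and lie in pieces that were never marked. These pieces are different, since an edge between the ends of a triple would close a triangle. So step 2 would have marked them.

Both cases are impossible, which proves the claim.

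Each pair and each unmarked triple weighs 3/2, so without marks the total weight would be 3|M|/2. Each of the 2|A| marks adds at most 3/2, since it raises a single from 0 to 1 or a triple from 3/2 to 3. By (1),

$$\mathrm{Opt}\ \le\ \tfrac32|M|+3|A|\ =\ 3|M'|-\tfrac32|M|. \qquad\square$$

**Theorem 1.** *Let 0 < ε < 1/3, and let G be an unweighted bipartite graph, or more generally an unweighted triangle-free graph. Algorithm 2 deterministically finds a (2/3 − ε)-approximate maximum matching in 2⌈log₂(1/ε)⌉ passes. It uses O(n log n) bits of space and O(1) worst-case time per edge in every pass.*

*Proof.* Let Mᵢ be the matching after i rounds, and put dᵢ = (2/3)Opt − |Mᵢ|. Lemma 1 says that dᵢ₊₁ ≤ dᵢ/2. Hence

$$d_k\ \le\ 2^{-k}\cdot\tfrac23\,\mathrm{Opt}\ \le\ \varepsilon\,\mathrm{Opt}.$$

For each piece, store a mark bit and its at most three vertices in path order. For each vertex, store a pointer to its piece. Together with M and A, this takes O(n) words, and each arriving edge requires O(1) operations. Setting up the pieces and performing step 3 take O(n) time per round. Like the augmentation step in [5], they are done between passes. □

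We may always stop after ⌊log₂ n⌋ + 1 rounds, because dᵢ is then an integer multiple of 1/3 smaller than 1/3, and so is at most 0. In particular, the round counter fits in one word however small ε is.

### 3.2 Unweighted General Matching

Theorem 1 completes the proof of the result of [5]. The absence of triangles was used only once, and one more pass per round removes this assumption.

**Algorithm 3 (General Matching).** Run Algorithm 2, with an extra pass between steps 1 and 2 of Algorithm 1. In this pass, whenever an edge joins the two ends of a triple, add the edge to the triple, call the triple *closed*, and declare all three of its vertices spare.

**Theorem 2.** *For 0 < ε < 1/3 and any unweighted graph, Algorithm 3 deterministically finds a (2/3 − ε)-approximate maximum matching in 3⌈log₂(1/ε)⌉ passes, within the space and time bounds of Theorem 1.*

*Proof.* We check that the conclusion of Lemma 1 holds for each round. A closed triple retains an edge when any one vertex is removed, so again M′ is a matching of size |M| + |A|. Define y as before, except that each vertex of an unmarked closed triple has weight 1/2. Every unmarked triple still weighs 3/2, so the total weight is still at most 3|M|/2 + 3|A|.

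Suppose that the endpoint weights of some edge sum to less than 1. Step 1 excludes the weights 0 and 3/4 as before. Thus both weights are at most 1/2, and both endpoints are spare vertices of unmarked pieces. By step 2 they lie in the same piece, which is a closed triple because of the extra pass. Their weights then sum to 1, a contradiction.

So y is a fractional vertex cover, and (1) gives |M′| ≥ |M|/2 + Opt/3. The proof of Theorem 1 now applies, with one more bit per piece to record whether it is closed. □

## 4 Conclusion

The (2/3 − ε)-approximation theorem for unweighted bipartite graphs follows from two greedy passes, repeated, and one fractional vertex cover. A third pass per round handles general unweighted graphs. It would be interesting to know whether larger pieces, with weights that again depend only on their shape, give an equally short proof of a (1 − ε)-approximation.
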